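\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\DeclareMathOperator*{\esssup}{esssup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{sketch}{\begin{proof}[Sketch of proof]}{\end{proof}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Imag}{\operatorname{Im}}

\begin{document}

\title{Quickest Detection of a Change in Entropy over Large Alphabets: The First-Order Minimax Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection in a network of $J$ sensors when the change is specified only through a local statistic and the alphabet size $m$ tends to infinity. The pre-change distributions, the post-change distributions and the affected sensors are all unknown. Delay is measured in Lorden's sense, and the probability of a false alarm by time $k$ may not exceed $k/\gamma$. For a bounded shift of Shannon entropy from a level near $\theta\log m$, $0<\theta<1$, we give an equation whose solution is the minimax delay up to a factor $1+o(1)$, provided that this solution is $o(\gamma)$. For every weakly continuous statistic of the histogram of letter probabilities and almost every pair of levels, the minimax delay is $(\sigma^2/4+o(1))\,m/\log(m/\log(J\gamma))$ when $\gamma\ge m$ and $\log(J\gamma)=o(m)$. Here $\sigma$ is the largest bandwidth on which a pre-change and a post-change histogram can have the same cosine transform. A test in which each sensor sends at most one bit attains both limits. The argument also gives the exact constant in minimax entropy estimation. From $n$ samples, $m/\log m\ll n\ll m^2/\log^4m$, the smallest error attainable with probability $2/3$ is $(\beta/4+o(1))\,m/(n\log m)$, where $\beta$ is the uniform distance from $w^2\log w^2$ to the entire functions of exponential type one.
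\end{abstract}

\section{Introduction}
Many monitoring systems define an anomaly through a summary of a distribution. Network operators, for example, track the entropy of addresses and ports \cite{lakhina}. Such alphabets are very large, and the distribution is known neither before nor after the anomaly. The basic question of quickest change detection (QCD) \cite{lorden} is then how many samples a reliable alarm requires.

For a fixed model the answer typically has the form $\log\gamma/I$, where $1/\gamma$ is the false alarm rate and $I$ is a Kullback--Leibler (KL) divergence. Results of this form cover unknown post-change parameters \cite{lai}, uncertainty classes \cite{robust,molloy}, composite pre-change classes \cite{mei06,ram} and networks with unknown affected sensors \cite{oneshot,fellouris}. Changes in general functionals are treated in \cite{shekhar} through confidence sequences. Sargun and Koksal \cite{sk1,sk2} describe the change by concave local statistics, entropy being one of their examples, and take the pre-change distributions as known. Their information projection test is optimal up to a multiplicative constant. They ask for the optimum constant, for a fully decentralized test, and about the effect of unequal change points.

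We take up these questions when the statistic alone defines normal operation and the alphabet grows. The problem then contains that of estimating the statistic. For entropy, the empirical distribution needs order $m$ samples \cite{paninski}, whereas order $m/\log m$ is necessary and sufficient \cite{vv1,vv2}. The minimax rate was found in \cite{jvhw,wuyang}, and high-confidence bounds in \cite{hao}. These results determine orders of magnitude. To our knowledge the leading constant was not known, even for one sensor and a fixed confidence level.

Our starting point is that sampling acts as a low-pass filter with a sharp cutoff. Consider the empirical law of the $m$ numbers $\sqrt{nf(a)}$, where $f$ is the sampled distribution and $n$ is the sample size. At error probability $e^{-\ell}$, with $\ell\ll m$, its frequencies below $2\sqrt{\log(m/\ell)}$ can be estimated. In the worst case those above cannot.

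Several ingredients are borrowed. Lower bounds from two priors, dual to an approximation problem, appear in \cite{lns,cailow,vv2,wuyang}. This duality is combined with complex analysis in \cite{pw}, and oscillating weights for Poisson counts are used in \cite{osw}. In Gaussian models, exact constants are known for the $l_1$ norm of a bounded mean vector \cite{cailow} and for deconvolution with a frequency cutoff \cite{butucea}. The new element here is a pair of matching bounds that locate the cutoff for Poisson counts.

Under the false alarm constraint \eqref{eq:fa}, and as $m\to\infty$, we prove the following.
\begin{enumerate}
\item For continuous statistics of the histogram and almost every pair of levels, we find the minimax delay with its constant when $\gamma\ge m$ and $\log(J\gamma)=o(m)$ (Theorem~\ref{th:general}).
\item For bounded, possibly vanishing, shifts of entropy from a level near $\theta\log m$, $0<\theta<1$, we find it whenever the predicted delay is $o(\gamma)$ (Theorem~\ref{th:entropy}). This covers the whole transition from delays of order $m/\log m$ to delays proportional to $\log\gamma$.
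\item Both limits are attained with at most one bit from each sensor, also when the sensors change at different times.
\item We find the exact constant of entropy estimation at confidence $2/3$ for $m/\log m\lesssim n\ll m^2/\log^4m$ (Corollary~\ref{co:estimation}).
\end{enumerate}

\section{Model and Problem Statement}
There are $J$ independent sensors, each with alphabet $\{1,\dots,m\}$. Given a statistic $q$ of a probability mass function (p.m.f.) and levels $q_0<q_1$, let
\[
\F_0=\{f:q(f)\le q_0\},\qquad \F_1=\{f:q(f)\ge q_1\}.
\]
Observations are independent over time. Sensor $j$ initially samples from an unknown $f_{j,0}\in\F_0$. From an unknown time $t_1\ge1$ on, each sensor in an unknown nonempty set $\mathcal J$ samples from an unknown $f_{j,1}\in\F_1$. We write $P_\infty$ for the law when there is no change.

A detector is a possibly randomized stopping time $t_a$ that may use all observations. Its worst average detection delay is
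\[
WADD(t_a)=\sup_{(f_{j,0}),(f_{j,1}),\mathcal J,t_1}\esssup\,
E\big((t_a-t_1+1)^+\,\big|\,\text{history before }t_1\big).
\]
Let $W^*$ be the infimum of $WADD(t_a)$ subject to
\begin{equation}\label{eq:fa}
P_\infty(t_a\le k)\le k/\gamma\qquad\text{for all }k\ge1\text{ and all }f_{1,0},\dots,f_{J,0}\in\F_0 .
\end{equation}
This constraint implies an average run length of at least $\gamma/2$. It is stronger than the constraint on the mean used in \cite{sk2}, which also admits detectors that usually stop early and occasionally run for a very long time \cite{mei08}. Our lower bounds use \eqref{eq:fa}.

Logarithms are natural, $H(f)$ is the Shannon entropy and $I(\cdot\|\cdot)$ is the KL divergence. We write $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Limits are taken as $m\to\infty$, and $J$ and $\gamma$ may depend on $m$. The relation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ stays between positive constants.

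\section{Band-Limited Test}
\subsection{Local statistic}
Let $\M_u$ be the set of probability measures on $[0,\infty)$ with mean at most $u$. It is convex and weakly compact for $u<\infty$, and $\M_\infty$ contains all probability measures. The \emph{histogram} of $f$ and the \emph{cosine transform} of a measure $\mu$ are
\[
\mu_f=\frac1m\sum_a\delta_{mf(a)}\in\M_1,\qquad
\hat\mu(s)=\int\cos(s\sqrt x)\,\mu(dx).
\]
Two measures are \emph{$\sigma$-aliased} if their transforms agree on $[0,\sigma]$.

We call $q$ a \emph{histogram statistic} if $q(f)=Q(\mu_f)$ for a fixed weakly continuous $Q:\M_1\to\mathbb R$.\footnote{Examples are $m^{-1}\sum_a\phi(mf(a))$ with $\phi$ continuous and $\phi(x)/x$ convergent as $x\to\infty$; subtracting the linear part of $\phi$ changes $q$ by a constant. This includes every concave or convex Lipschitz $\phi$, and hence the $l_1$ distance to the uniform p.m.f. It also includes $\phi(x)=x^\alpha$, $0<\alpha<1$, which determines the R\'enyi entropy of order $\alpha$.} For fixed levels with $\min Q<q_0<q_1<\max Q$, define
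\begin{equation}\label{eq:sigma}
\sigma_+=\sup\{\sigma:\text{some $\sigma$-aliased }\mu_0,\mu_1\in\M_1\text{ have }Q(\mu_0)\le q_0,\ Q(\mu_1)\ge q_1\}.
\end{equation}
Define $\sigma_-$ in the same way with strict inequalities. Then $0<\sigma_-\le\sigma_+<\infty$, and $\sigma_-=\sigma_+$ for Lebesgue almost every pair of levels (Appendix~\ref{ap:sigma}).

Shannon entropy needs separate treatment, because a single letter of probability $1/\log m$ can move it by a constant. Say that an entire function $F$, real on the real line, has \emph{bandwidth} $\omega$ if $w\mapsto F(w^2)$ is of exponential type at most $\omega$. Appendix~\ref{ap:B} shows that
\begin{equation}\label{eq:split}
x\log x=G(x)+h(x),\qquad h(x)=4\int_1^\infty\frac{\cos(s\sqrt x)}{s^3}\,ds,
\end{equation}
where $G$ has bandwidth one. The high-frequency part $h$ is continuous and $|h|\le2$. Define
\begin{align*}
B(u)&=\max\Big\{\int h\,d(\mu_0-\mu_1):\ \mu_0,\mu_1\in\M_u\text{ are $1$-aliased}\Big\},\qquad 0\le u<\infty,\\
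\beta&=\inf\Big\{\sup_{w\in\mathbb R}|w^2\log w^2-R(w)|:\ R\text{ entire of exponential type at most }1\Big\}.
\end{align*}
Neither $B$ nor $\beta$ depends on any parameter of the problem.

\begin{lemma}\label{le:B}
The function $B$ is concave and nondecreasing, and $B(\infty):=\lim_{u\to\infty}B(u)=2\beta\le4$. The ratio $B(u)/u$ decreases strictly from $\infty$ to $0$. For every $u\in(0,\infty]$ and $\rho>0$ there is a function $\Phi$ of bandwidth one, bounded on $[0,\infty)$, such that
\begin{equation}\label{eq:dual}
\Big|\int(h-\Phi)\,d\mu\Big|\le\frac{B(u)+\rho}{2}\qquad\text{for all }\mu\in\M_u.
\end{equation}
\end{lemma}

The \emph{weights} of an entire function $F$ are the numbers $g(k)=\frac{d^k}{dz^k}(e^zF(z))|_{z=0}$. By Taylor's formula, $Eg(N)=F(\lambda)$ when $N$ has law $\Poi(\lambda)$. The next lemma gives the cost of bandwidth.

\begin{lemma}\label{le:weights}
Let $F$ have bandwidth $\omega$, let $b\in\{0,1\}$, and suppose that $|F(\lambda)-b\lambda\log\lambda|\le A$ for all $\lambda\ge0$. For every $\rho\in(0,1)$,
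\[
\sup_{k\ge0}|g(k)-bk\log k|\le C_\rho(A+1)\exp\Big(\frac{\omega^2}{8(1-\rho)}\Big),
\]
where $C_\rho$ depends only on $\rho$.
\end{lemma}

\subsection{Algorithm}
Choose a nominal sample size $\bar n$ and $\rho\in(0,1)$. Each sensor opens a window of length $L=\lceil(1+\rho)\bar n\rceil$ every $d=\lceil\rho\bar n\rceil$ steps. When a window closes, the sensor draws an independent $N$ with law $\Poi(\bar n)$. If $N>L$, it does nothing. Otherwise it counts the occurrences $N_a$ of each letter among the first $N$ samples of the window and applies one of two rules.

For a histogram statistic, let $g_s$ be the weights of $\lambda\mapsto\cos(s\sqrt{m\lambda/\bar n})$. The sensor computes
\begin{equation}\label{eq:rule1}
\tilde\mu(s)=\frac1m\sum_ag_s(N_a)
\end{equation}
at frequencies $s_1,\dots,s_r$. It fires if $\max_i|\tilde\mu(s_i)-\hat\mu(s_i)|\le\eta$ for some $\mu\in\M_1$ with $Q(\mu)\ge q_1$.

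For entropy, let $g$ be the weights of $F(\lambda)=\omega^{-2}(G+\Phi)(\omega^2\lambda)-\lambda\log\omega^2$, with $\Phi$ from Lemma~\ref{le:B}. The sensor compares
\begin{equation}\label{eq:rule2}
\tilde H=q_0+\frac1{\bar n}\sum_a\big(N_a(\log\bar n-q_0)-g(N_a)\big)
\end{equation}
with a threshold. The parameters of both rules are chosen in Appendix~\ref{ap:proofs}.

The fusion center stops at the first time $t_B$ at which a sensor fires. We call $t_B$ the band-limited test.

\subsection{Complexity}
The weights up to index $L$ are tabulated in advance. All unseen letters have the same weight, so \eqref{eq:rule2} takes $O(L)$ operations per window, or $O(1/\rho)$ per sample. The first rule takes $r$ times as many, plus one membership test per window in a fixed subset of $\mathbb R^r$. Each sensor transmits at most one bit.

\section{Quickest Change Detection over Large Alphabets}
We first reduce both directions of the problem to statements about one window at one sensor. Throughout, $n$ is a reference delay and
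\begin{equation}\label{eq:lS}
\ell=\log\frac{J\gamma}{n},\qquad S=\log\Big(2+\frac m\ell\Big).
\end{equation}
In Lemmas~\ref{le:upper} and~\ref{le:lower} we assume $n=o(\gamma)$ and $\ell=o(n)$, so that $\ell\to\infty$ and $n\to\infty$. Note that $me^{-S}\le\ell$, and that $me^{-S}\sim\ell$ if $S\to\infty$. Proofs that are omitted or sketched in the text are given in full in the appendices.

\subsection{False alarms and delay of the test}
\begin{lemma}\label{le:upper}
Fix $\rho$ and let $\bar n\asymp n$. Suppose that, on independent counts with laws $\Poi(\bar nf(a))$, the rule fires with probability $o(e^{-\ell})$ uniformly over $\F_0$ and with probability $1-o(1)$ uniformly over $\F_1$. Then $t_B$ satisfies \eqref{eq:fa} for large $m$, and $WADD(t_B)\le(1+2\rho+o(1))\bar n$.
\end{lemma}
\begin{proof}
Without the restriction $N\le L$ the counts would be independent Poisson variables. The restriction only suppresses alarms, and it does so with probability $o(1)$. Each sensor completes at most $k/d$ windows by time $k$, so
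\[
P_\infty(t_B\le k)\le\frac{Jk}{d}\,o(e^{-\ell})=o(1)\,\frac k\gamma .
\]
Split the time from $t_1$ on into intervals of length $L+d$. Each contains a full window of an affected sensor. These windows fire with probability $1-o(1)$, independently of each other and of the history before $t_1$. The conditional delay is therefore at most $(L+d)/(1-o(1))$.
\end{proof}
The delay bound uses only one affected sensor. The theorems below therefore also hold when change points may differ across sensors and delay is counted from the earliest one.

\subsection{Lower bounds on the worst average detection delay}
\begin{lemma}\label{le:lower}
Fix $\rho>0$ and let $n'\asymp n$ be an integer. For $i=0,1$, suppose we are given a joint law of a random p.m.f.\ $f$, a sample $X_1^{n'}$ that is i.i.d.\ with law $f$ given $f$, and a variable $Y$ with law $\Pi_i$. Assume the following.
\begin{enumerate}
\item[(a)] There is a map $\Gamma$, the same for both $i$, such that $f\in\F_i$ and $\Gamma(Y)=X_1^{n'}$ with probability $1-O(e^{-2\ell})$.
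\item[(b)] The density $\Lambda=d\Pi_1/d\Pi_0$ exists and $\Pi_1(\log\Lambda>(1-\rho)\ell)\to0$.
\end{enumerate}
Then $W^*\ge(1-o(1))n'$.
\end{lemma}
\begin{proof}
Suppose that along a subsequence some $t_a$ satisfies \eqref{eq:fa} and $WADD(t_a)\le(1-\eta)n'$, with $\eta>0$ fixed. Give sensor $j$ the data $\Gamma(Y_j)$, where $Y_1,\dots,Y_J$ are independent, and let $\mathcal E=\{t_a\le n'\}$. Under $P^{(0)}$ all $Y_j$ have law $\Pi_0$. Under $P^{(j)}$ the law of $Y_j$ alone is changed to $\Pi_1$.

We have $Je^{-\ell}=n/\gamma\to0$. By (a) and \eqref{eq:fa}, $P^{(0)}(\mathcal E)=O(Je^{-\ell})$. By (a) and Markov's inequality with $t_1=1$, $P^{(j)}(\mathcal E)\ge\eta-o(1)$ uniformly in $j$. Put
\[
\bar\Lambda=\frac1J\sum_j\Lambda(Y_j)\,\mathbf 1\{\Lambda(Y_j)\le e^{(1-\rho)\ell}\}.
\]
By (b), $E^{(0)}(\bar\Lambda\mathbf 1_{\mathcal E})\ge\eta-o(1)$. By independence, $E^{(0)}\bar\Lambda^2\le1+e^{(1-\rho)\ell}/J$. The Cauchy--Schwarz inequality gives $(\eta-o(1))^2=O(Je^{-\ell}+e^{-\rho\ell})=o(1)$, a contradiction.
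\end{proof}

The priors come from aliased pairs. Call $\mu$ \emph{light-tailed} if $\mu((x,\infty))\le Ce^{-x^{1/4}/C}$ for some $C$ and all $x\ge0$. Every aliased pair can be made light-tailed with an arbitrarily small loss of bandwidth (Appendix~\ref{ap:light}).

\begin{lemma}\label{le:alias}
Fix light-tailed $\sigma$-aliased probability measures $\mu_0,\mu_1$, with $\sigma>0$, and fix $\rho\in(0,1)$. Let $S\to\infty$ and $t=\sigma^2/(4(1+\rho)S)$. For large $S$ there are probability measures $\nu_0,\nu_1$ on $[0,O(S^6)]$ such that
\[
\int(1+x^3)\,d|\nu_i-\mu_i|\to0,\qquad
\Big|\int x\,d(\nu_1-\nu_0)\Big|\le e^{-S},\qquad
I(\pi_1\|\pi_0)\le e^{-(1+\rho/2)S},
\]
where $\pi_i(k)=\int p_k(tx)\,\nu_i(dx)$.
\end{lemma}
\begin{sketch}
For complex $w$,
\begin{equation}\label{eq:key}
|p_k(w^2)|=e^{2(\Imag w)^2}p_k(|w|^2).
\end{equation}
It follows that the Fourier transform of $w\mapsto p_k(w^2)$ is at most $3e^{-s^2/8}$ in modulus, for every $k$. This exponent matches the one in Lemma~\ref{le:weights}. A small common component turns the resulting bound on differences of probabilities into a bound on divergence.
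\end{sketch}

\subsection{Minimax delay}
\begin{theorem}\label{th:general}
Let $q$ be a histogram statistic with fixed levels $\min Q<q_0<q_1<\max Q$. Assume $\gamma\ge m$ and $\log(J\gamma)=o(m)$. Then
\[
\frac{\sigma_-^2}{4}-o(1)\le\frac{W^*}{m}\,\log\frac{m}{\log(J\gamma)}\le\frac{\sigma_+^2}{4}+o(1).
\]
The band-limited test attains the upper bound. The two constants are positive and finite, and they are equal for almost every pair of levels.
\end{theorem}
\begin{sketch}
Frequency $s$ of the histogram corresponds to bandwidth $\omega=s\sqrt{m/\bar n}$ in the Poisson means. By Lemma~\ref{le:weights}, it can be estimated with error probability $e^{-\ell}$ if $\omega^2/4$ is below $S$ by a fixed factor. By Lemma~\ref{le:alias}, the frequencies with $\omega^2/4$ above $S$ by a fixed factor can be hidden. The cutoff is at $\bar n=s^2m/(4S)$.
\end{sketch}

\begin{theorem}\label{th:entropy}
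Let $\F_0=\{H\le q_0\}$ and $\F_1=\{H\ge q_0+\epsilon\}$, or let $\F_0=\{H\ge q_0\}$ and $\F_1=\{H\le q_0-\epsilon\}$. Assume that $q_0/\log m\to\theta\in(0,1)$ and that $\epsilon>0$, which may depend on $m$, is bounded. If $n=o(\gamma)$ solves
\begin{equation}\label{eq:main}
\epsilon=\frac{m}{4nS}\,B\Big(\frac{4\theta nS}{m}\Big)+\log m\,\sqrt{\frac{2\theta(1-\theta)\ell}{n}},
\end{equation}
with $\ell$ and $S$ as in \eqref{eq:lS}, then $W^*\sim n$. The band-limited test attains this delay to first order.
\end{theorem}
By the intermediate value theorem, such a solution exists for large $m$ whenever $\gamma\gg m/\epsilon+\epsilon^{-2}\log^2m\,\log(J\gamma)$.
\begin{sketch}
At entropy $\theta\log m$, the letters of probability $O(1/m)$ carry mass at most $\theta+o(1)$. Aliasing among them can hide an entropy difference equal to the first term of \eqref{eq:main}. Moving mass between these letters and one heavy letter can hide the second term, and both can be done at once. Conversely, the first term bounds the range of the bias of $\tilde H$, and the second bounds its deviations at probability $e^{-\ell}$.
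\end{sketch}

\begin{corollary}\label{co:estimation}
Let $e^*$ be the infimum of those $x$ for which some possibly randomized estimator $\hat H$, based on $n$ i.i.d.\ samples, has $P(|\hat H-H(f)|>x)\le1/3$ for every p.m.f.\ $f$ on $m$ letters. If $n\log m/m$ is bounded away from zero and $n=o(m^2/\log^4m)$, then
\[
e^*\sim\frac{m}{8n\log m}\,B\Big(\frac{4n\log m}{m}\Big).
\]
If also $n\log m/m\to\infty$, then $e^*\sim\dfrac\beta4\cdot\dfrac{m}{n\log m}$.
\end{corollary}

\section{Numerical Illustration}
Equation \eqref{eq:main} simplifies in two cases. First let $\epsilon$ be fixed, $\gamma\ge m$ and $\log(J\gamma)\le m/\log^3m$. The second term then vanishes at $n\asymp m/S$, and
\[
W^*\sim\frac{u_\epsilon}{4\theta}\cdot\frac{m}{\log(m/\log(J\gamma))},\qquad\text{where }\ \theta B(u_\epsilon)/u_\epsilon=\epsilon .
\]
At $\log(J\gamma)=m/\log^3m$ this has order $m/\log\log m$. The estimation cost $m/\log m$ and the classical cost $\ell\log^2m$ are both $O(m/\log m)$ there. Adding those two costs therefore gives the wrong order.

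Next let $\epsilon\to0$. The argument of $B$ must tend to infinity, so \eqref{eq:main} becomes a quadratic equation in $\sqrt n$ to first order:
\[
W^*\sim\frac14\Big(\sqrt{n_N}+\sqrt{n_N+4n_A}\Big)^2,\qquad
n_A=\frac{\beta m}{2\epsilon S},\qquad
n_N=\frac{2\theta(1-\theta)\ell\log^2m}{\epsilon^2}.
\]
Computations for the corresponding polynomial approximation problem \cite{jvhw} indicate $\beta/4\approx0.227$. No proof here uses this value.

For example, take $m=2^{32}$, $J=100$, $\gamma=10^{12}$, $\theta=1/2$ and $\epsilon=0.1$. Then $\ell\approx11.5$, $S\approx19.7$, $n_A\approx10^9$ and $n_N\approx3\times10^5$. The term proportional to $\ell$ accounts for very little of the delay. These figures evaluate the leading terms and are not simulations or finite-sample guarantees.

\section{Conclusion}
On a large alphabet, the difficulty of detecting a change in a histogram statistic or in entropy depends on how much of the statistic lies above a cutoff frequency. Under \eqref{eq:fa} and the conditions of Theorems~\ref{th:general} and~\ref{th:entropy}, this gives the minimax delay with its constant, and one bit per sensor suffices.

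We have not treated the weaker constraint on the average run length alone, and we give no rate of convergence. For general histogram statistics, the range $\log(J\gamma)\gtrsim m$ and the exceptional levels remain open.

\appendices
\section{Properties of Aliased Pairs}
We use two classical theorems \cite[Ch.~6]{boas}.

\emph{Phragm\'en--Lindel\"of.} If $R$ is analytic and of exponential type at most $\omega$ in the closed upper half-plane, and $|R|\le M$ on $\mathbb R$, then $|R(w)|\le Me^{\omega\Imag w}$ there.

\emph{Paley--Wiener.} If an entire function of exponential type at most one is square integrable on $\mathbb R$, its Fourier transform is supported in $[-1,1]$.

We identify a measure in $x\ge0$ with its symmetric image under $w=\pm\sqrt x$. The cosine transform is then the Fourier transform, and in particular it determines the measure.

\subsection{Light tails}\label{ap:light}
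We use a product of sinc functions, as in \cite{ingham}. Let
\[
\psi(w)=\prod_{k\ge1}\Big(\frac{\sin(w/(4k^2))}{w/(4k^2)}\Big)^2 .
\]
This is the characteristic function of a symmetric sum $V$ of independent uniform variables, with $|V|\le\pi^2/12<1$. Also $0\le\psi\le1$, and each factor with $8k^2\le|w|$ is at most $1/4$. Hence $\psi(w)\le4^{1-\sqrt{|w|/8}}$.

Let $\mu_0,\mu_1\in\M_u$ be $\sigma$-aliased and let $0<\eta<\sigma$. Form $\mu_i^\eta$ by multiplying $\mu_i$ by $\psi(\eta\sqrt x)$ and placing the lost mass at zero. Since
\[
\cos(s\sqrt x)\,\psi(\eta\sqrt x)=E\cos\big((s+\eta V)\sqrt x\big),
\]
the lost masses are equal and the new pair is $(\sigma-\eta)$-aliased. It is light-tailed, lies in $\M_u$, and converges to the original pair in total variation as $\eta\to0$. Differentiating the transforms twice at zero shows that its two means are equal.

\subsection{The critical bandwidth}\label{ap:sigma}
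If $\sigma_+=\infty$, a weak limit of pairs in \eqref{eq:sigma} has equal transforms everywhere. This forces $\mu_0=\mu_1$, contradicting $q_0<q_1$.

To see that $\sigma_->0$, start with $\mu_0,\mu_1\in\M_1$ that satisfy the strict inequalities. Replace $x$ by $(1-\eta)\min(x,1/\eta)$ for a small $\eta$. Then equalize the means by mixing a small distant atom into the measure with the smaller mean. The strict inequalities persist, the supports are compact, and the common mean is below one.

In the variable $w$, the difference $\Delta=\mu_1-\mu_0$ annihilates cubic polynomials. Take an even real Schwartz function $K$ whose Fourier transform is one on $[-1,1]$, and put $K_\sigma(w)=\sigma K(\sigma w)$. For $\sigma\le1$, Taylor's theorem gives $|\Delta*K_\sigma(w)|\le C\sigma^5(1+\sigma|w|)^{-4}$. Thus $\int(1+w^2)|\Delta*K_\sigma|\,dw=O(\sigma^2)$. The positive and negative parts of $\Delta*K_\sigma$ have equal mass. Add them to $\mu_0$ and $\mu_1$ respectively and renormalize. The new difference is proportional to $\Delta-\Delta*K_\sigma$, so the pair is $\sigma$-aliased. For small $\sigma$ it lies in $\M_1$ and satisfies the strict inequalities.

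Finally, along the levels $(q_0-z,q_1+z)$, the function $\sigma_+$ is nonincreasing in $z$ and $\sigma_-$ is its right limit. They differ for at most countably many $z$. Fubini's theorem gives equality almost everywhere.

\subsection{The entropy function: proof of \eqref{eq:split} and Lemma~\ref{le:B}}\label{ap:B}
For $w>0$ let
\[
Z(w)=4\int_0^\infty\Big(\cos sw-1+\tfrac12s^2w^2\,\mathbf 1\{s\le1\}\Big)s^{-3}\,ds .
\]
Substituting $v=sw$ gives $Z(w)=w^2Z(1)+w^2\log w^2$. Hence \eqref{eq:split} holds with
\begin{equation}\label{eq:G}
G(x)=4\int_0^1\Big(\cos(s\sqrt x)-1+\tfrac12s^2x\Big)s^{-3}\,ds-Z(1)x-2 .
\end{equation}
This function has bandwidth one because $|\cos z-1+z^2/2|\le|z|^4e^{|z|}$.

The difference of a light-tailed $\sigma$-aliased pair annihilates $1$ and $x$. By \eqref{eq:G} it also annihilates $G(\sigma^2x)$. For such a pair,
\begin{equation}\label{eq:gap}
\int x\log x\,d(\mu_0-\mu_1)=\int\sigma^{-2}h(\sigma^2x)\,d(\mu_0-\mu_1).
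\end{equation}

\emph{Shape of $B$.} Clearly $B$ is nondecreasing, $B(0)=0$ and $B\le4$. Mixing feasible pairs proves concavity.

Let $\chi$ be smooth, even and nonincreasing in $|s|$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\zeta$ be the Schwartz function with Fourier transform $s^2\chi(s)$. For $M>2$, put $\Delta(w)=M^3\zeta(Mw)-\zeta(w)$. Its transform $s^2(\chi(s/M)-\chi(s))$ is nonnegative, vanishes on $[-1,1]$, and equals $s^2$ on $[2,M]$. Moreover $\int|\Delta|\le CM^2$ and $\int w^2|\Delta|\le C$.

Divide the positive and negative parts of $\Delta$ by $CM^2$ and complete them to probability measures with equal atoms at zero. This yields $B(M^{-2})\ge4\log(M/2)/(CM^2)$. Since $B(u)/u$ is nonincreasing by concavity, it tends to infinity as $u\to0$. If it took the same value at two points, concavity would make $B$ linear near zero, which is impossible.

\emph{Duality for finite $u$.} Let $\Phi$ range over the real linear span of the functions $\cos(s\sqrt x)$, $0\le s\le1$. The map $(\mu_0,\mu_1,\Phi)\mapsto\int(h-\Phi)\,d(\mu_0-\mu_1)$ is continuous and affine in the pair and in $\Phi$, and $\M_u^2$ is compact and convex. The minimax theorem gives
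\[
B(u)=\max_{\mu_0,\mu_1\in\M_u}\inf_\Phi\int(h-\Phi)\,d(\mu_0-\mu_1)
=\inf_\Phi\max_{\mu_0,\mu_1\in\M_u}\int(h-\Phi)\,d(\mu_0-\mu_1).
\]
Adding a constant to a nearly optimal $\Phi$ gives \eqref{eq:dual}.

\emph{The case $u=\infty$.} For $u\ge1$, let $\Phi_u$ satisfy \eqref{eq:dual} with $\rho=1/u$. Testing with $\delta_x$ gives $|h-\Phi_u|\le(B(\infty)+1/u)/2$ on $[0,u]$. Testing with $(1-u/x)\delta_0+(u/x)\delta_x$ gives $|h(x)-\Phi_u(x)|\le5x$ for $x>u$. Thus $|\Phi_u(w^2)|\le7|w+i|^2$ on $\mathbb R$. By Phragm\'en--Lindel\"of,
\[
|\Phi_u(w^2)|\le7|w+i|^2e^{\Imag w}\qquad(\Imag w\ge0).
\]
Montel's theorem gives a locally uniform limit $\Phi$ along a sequence $u\to\infty$. It has bandwidth one, and $|h-\Phi|\le B(\infty)/2$ on $[0,\infty)$. This proves \eqref{eq:dual} for $u=\infty$, and also $\beta\le B(\infty)/2$.

Conversely, let $R$ compete in the definition of $\beta$ with finite error $A$. We may take $R$ even and real on $\mathbb R$. Then $R_0(w)=R(w)-G(w^2)$ has type at most one and is bounded on $\mathbb R$. By Paley--Wiener, the difference of any $1$-aliased pair annihilates $R_0((1-\eta)w)\sin(\eta w)/(\eta w)$. Letting $\eta\to0$ shows that it annihilates $R_0$. As $|h(w^2)-R_0(w)|\le A$, we get $B(u)\le2A$. Hence $B(\infty)=2\beta$. \qed

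\section{Proofs of Theorems}\label{ap:proofs}
\subsection{Proof of Lemma~\ref{le:weights}}
We have $|g(0)|=|F(0)|\le A$. Fix $k\ge1$ and put $F_k(z)=F(z)-b(z\log k+z-k)$. The $k$th weight of $F_k$ is $g(k)-bk\log k$. Let
\[
U(w)=(w-\sqrt k+i)^2(w+\sqrt k+i)^2/k .
\]
For real $w$ we have $|U(w)|\ge1+(w^2-k)^2/k$. For $\lambda\ge0$ we have $0\le\lambda\log(\lambda/k)-\lambda+k\le(\lambda-k)^2/k$. Therefore $|F_k(w^2)/U(w)|\le A+1$ on $\mathbb R$. Since $U$ has no zeros in the closed upper half-plane, Phragm\'en--Lindel\"of gives
\[
|F_k(w^2)|\le(A+1)|U(w)|e^{\omega\Imag w}\qquad(\Imag w\ge0).
\]
Take $w=\sqrt ke^{i\vartheta/2}$ with $0\le\vartheta\le\pi$, and write $y=\Imag w$. Then
\[
|e^{w^2}|=e^{k-2y^2},\qquad |U(w)|\le9(1+\sqrt k\vartheta)^2,\qquad y\ge\sqrt k\vartheta/\pi .
\]
Apply Cauchy's formula on $|z|=k$, using conjugate symmetry and $k!\,e^k/k^k\le e\sqrt k$:
\[
|g(k)-bk\log k|\le\frac{9e(A+1)\sqrt k}{\pi}\int_0^\pi(1+\sqrt k\vartheta)^2e^{\omega y-2y^2}\,d\vartheta .
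\]
Finally, $\omega y-2y^2\le\omega^2/(8(1-\rho))-2\rho y^2$. After the substitution $v=\sqrt k\vartheta$, the remaining integral is at most $\int_0^\infty(1+v)^2e^{-2\rho v^2/\pi^2}dv$, which depends only on $\rho$. \qed

\subsection{Proof of Lemma~\ref{le:alias}}
For $s>0$, shift the contour in $\int p_k(w^2)e^{isw}dw$ to $\Imag w=y=s/4$. By \eqref{eq:key}, the modulus of the integral is at most
\[
e^{2y^2-sy}\int_0^\infty p_k(v+y^2)\,v^{-1/2}\,dv\le3e^{-s^2/8}.
\]
Here we used $p_k\le1$ for $v\le1$ and $\int_0^\infty p_k=1$ for $v>1$. Fourier inversion and aliasing now give, for all $k$ and large $S$,
\begin{equation}\label{eq:pointwise}
\Big|\int p_k(tx)\,d(\mu_1-\mu_0)\Big|\le\frac6\pi\int_{\sigma/\sqrt t}^\infty e^{-s^2/8}\,ds\le e^{-(1+\rho)S/2}.
\end{equation}

Let $K=\lceil S^5\rceil$ and $\kappa=S^{-19}$, so that $K/t\asymp S^6$. Obtain $\bar\mu_i$ from $\mu_i$ by moving the mass above $K/(2t)$ to zero. By the tail condition, $\int(1+x^3)\,d|\bar\mu_i-\mu_i|\le e^{-2S}$ for large $S$. Define
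\[
\nu_i=(1-\kappa)\bar\mu_i+\kappa\operatorname{Unif}[0,K/t].
\]
The first two assertions follow because $\kappa(K/t)^3\to0$ and $\mu_0,\mu_1$ have equal means.

Put $\Delta_k=\int p_k(tx)\,d(\bar\mu_1-\bar\mu_0)$ and $\tau_k=K^{-1}\int_0^Kp_k$, so that $\pi_0(k)\ge\kappa\tau_k$. For $k<K$, we have $\tau_k=P(\Poi(K)>k)/K\ge1/(2K)$, and \eqref{eq:pointwise} gives $|\Delta_k|\le2e^{-(1+\rho)S/2}$. For $k\ge K$, the function $p_k$ increases on $[0,K]$, so $|\Delta_k|\le p_k(K/2)\le2\tau_k$. Bounding KL divergence by $\chi^2$ divergence,
\[
I(\pi_1\|\pi_0)\le\frac1\kappa\sum_k\frac{\Delta_k^2}{\tau_k}
\le\frac1\kappa\Big(8K^2e^{-(1+\rho)S}+2P\big(\Poi(K/2)\ge K\big)\Big).
\]
The last probability is at most $e^{-K/6}$, and the third assertion follows. \qed

\emph{Poisson strings.} We apply the lemma as follows. Draw some numbers $x_a$ independently from $\nu_i$, and let the others be constants that do not depend on $i$. A \emph{Poisson string} consists of the first $\Poi(t\sum_ax_a)$ terms of an i.i.d.\ sequence with p.m.f.\ proportional to $x$. Given $x$, its counts are independent with laws $\Poi(tx_a)$. Given the counts, its order is uniform. The divergence between its two laws is therefore at most
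\begin{equation}\label{eq:string}
me^{-(1+\rho/2)S}\le\ell e^{-\rho S/2}=o(\ell).
\end{equation}
The positive part of a log-likelihood ratio has mean at most the divergence plus one. By Markov's inequality, the log-likelihood ratio of the string exceeds $\rho\ell$ with probability $o(1)$ when $i=1$. If $t\sum_ax_a\asymp n$ and $\ell=o(n)$, Chernoff's bound shows that the length of the string is $(1+o(1))\,t\sum_ax_a$ with probability $1-O(e^{-2\ell})$.

\subsection{Proof of Theorem~\ref{th:general}}
Take $n=m/\log(m/\log(J\gamma))$, so that $n=o(m)$ and $n=o(\gamma)$. If $\log(J\gamma)\ge2\log m$, then $\ell$ is within a factor of two of $\log(J\gamma)$. Otherwise both $S$ and $m/n$ are asymptotic to $\log m$. In either case $S\sim m/n\to\infty$, and $\ell/n\sim Se^{-S}\to0$.

\emph{Upper bound.} Fix $\sigma>\sigma_+$ and $\rho\in(0,1)$. The pairs with $Q(\mu_0)\le q_0$ and $Q(\mu_1)\ge q_1$ form a compact set, and none is $\sigma$-aliased. Hence there are $s_1,\dots,s_r\in[0,\sigma]$ and $\eta>0$ such that every such pair has $\max_i|\hat\mu_0(s_i)-\hat\mu_1(s_i)|>2\eta$.

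Set $\bar n=\sigma^2m/(4(1-\rho)^2S)$. The functions defining \eqref{eq:rule1} then have bandwidth $2(1-\rho)\sqrt S$. By Lemma~\ref{le:weights}, their weights are $O(e^{(1-\rho)S/2})$. On Poisson counts $E\tilde\mu(s_i)=\hat\mu_f(s_i)$, so Hoeffding's inequality gives, uniformly in $f$,
\[
P\Big(\max_i|\tilde\mu(s_i)-\hat\mu_f(s_i)|>\eta\Big)\le2r\exp\big(-me^{-(1-\rho)S}/C\big)=o(e^{-\ell}).
\]
Outside this event the rule fires if $f\in\F_1$ and does not fire if $f\in\F_0$. Apply Lemma~\ref{le:upper}, and let $\rho\to0$ and $\sigma\downarrow\sigma_+$.

\emph{Lower bound.} Fix $0<\sigma<\sigma_-$ and $\rho\in(0,1/2)$. By Appendix~\ref{ap:light}, there is a light-tailed $\sigma$-aliased pair with $Q(\mu_0)<q_0$, $Q(\mu_1)>q_1$ and common mean $\bar x\le1$. Take $t$ and $\nu_i$ from Lemma~\ref{le:alias}. Draw $x_1,\dots,x_{m-1}$ from $\nu_i$, put $x_m=m(1-\bar x)$, and let $f$ be proportional to $x$ (arbitrary if $x=0$).

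With probability $1-O(e^{-2\ell})$, Hoeffding's inequality gives
\[
\frac1m\sum_ax_a=1+o(1)+O\big(S^6\sqrt{\ell/m}\big)=1+o(1).
\]
With the same probability, the Dvoretzky--Kiefer--Wolfowitz inequality places the empirical distribution function of the $x_a$ within $O(\sqrt{\ell/m})$ of that of $\nu_i$. On these events $\mu_f\to\mu_i$ weakly and uniformly, so $f\in\F_i$ for large $m$.

Let $Y$ be the Poisson string, and let $\Gamma$ return its first $n'=\lfloor(1-\rho)tm\rfloor$ letters, padding if necessary. The facts following \eqref{eq:string} verify the hypotheses of Lemma~\ref{le:lower}. Hence
\[
W^*\ge(1-o(1))\,\frac{1-\rho}{1+\rho}\cdot\frac{\sigma^2m}{4S}.
\]
Let $\rho\to0$ and $\sigma\uparrow\sigma_-$. \qed

\subsection{Proof of Theorem~\ref{th:entropy}}
We treat an increase of entropy and return to a decrease at the end.

\emph{Step 1: scales.} Put $u=4\theta nS/m$. For fixed $c>0$, define
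\[
\epsilon_A(c)=\frac{m}{4cnS}B(cu)=\frac{\theta B(cu)}{cu},\qquad
\epsilon_N(c)=\log m\,\sqrt{\frac{2\theta(1-\theta)\ell}{cn}} ,
\]
so that $\epsilon=\epsilon_A(1)+\epsilon_N(1)$. Since $\epsilon$ is bounded, Lemma~\ref{le:B} keeps $u$ away from zero. Therefore
\begin{equation}\label{eq:scales}
\frac{m}{nS}=O(\epsilon),\qquad\log m\,\sqrt{\ell/n}=O(\epsilon).
\end{equation}
In particular $\ell=o(n\epsilon)$ and $\ell=o(n)$.

It suffices to consider subsequences on which $u\to u_\infty\in(0,\infty]$ and $S$ is either bounded or tends to infinity. By Lemma~\ref{le:B},
\begin{equation}\label{eq:strict}
\limsup\frac{\epsilon_A(c)+\epsilon_N(c)}{\epsilon}<1\quad(c>1),\qquad
\liminf\frac{\epsilon_A(c)+\epsilon_N(c)}{\epsilon}>1\quad(c<1).
\end{equation}
For fixed $\rho\in(0,1)$ we also have
\begin{equation}\label{eq:small}
\ell+\sqrt{m\ell}\,e^{(1-\rho)S/2}=o(n\epsilon).
\end{equation}
Indeed, the second term is $O(\ell)$ if $S$ is bounded. If $S\to\infty$, it is asymptotic to $me^{-\rho S/2}=o(m/S)$.

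Below we first fix $c$, then a small $\rho$, and then let $m\to\infty$. The constants in terms written $O(\rho\epsilon)$ do not depend on $\rho$. Other constants may.

\emph{Step 2: bias.} Set $\bar n=cn/(1-\rho)^2$ and $\omega^2=4(1-\rho)^2S$, so that $\omega^2\bar n=4cnS$. Choose $\Phi$ from Lemma~\ref{le:B} for the parameter $cu_\infty$. The function $F$ used in \eqref{eq:rule2} has bandwidth $\omega$, and
\[
\lambda\log\lambda-F(\lambda)=\omega^{-2}(h-\Phi)(\omega^2\lambda)
\]
is uniformly bounded. Let the counts be independent with laws $\Poi(\lambda_a)$, $\lambda_a=\bar nf(a)$. Let $\nu_f$ be the empirical law of the $m$ numbers $\omega^2\lambda_a$, which has mean $cu/\theta$. Then
\begin{equation}\label{eq:bias}
E\tilde H-H(f)=\frac{m}{4cnS}\int(h-\Phi)\,d\nu_f .
\end{equation}
This is $O(1)$ uniformly in $f$.

Call $f$ \emph{near} if $|H(f)-q_0|\le\sqrt{\log m}$. We claim that, uniformly over near $f$,
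\begin{equation}\label{eq:bias2}
|E\tilde H-H(f)|\le\tfrac12\epsilon_A(c)+O(\rho\epsilon).
\end{equation}
If $u_\infty=\infty$, this follows directly from \eqref{eq:dual} and \eqref{eq:scales}. If $u_\infty<\infty$, the measures $\nu_f$ are tight. For fixed $M$, letters with $\omega^2\lambda_a<M$ have $\log(1/f(a))\ge\log m-O(1)$. For near $f$, their total probability is thus at most $\theta+o(1)$. Hence $\int_{[0,M)}x\,d\nu_f\le cu_\infty+o(1)$. Every weak limit along a sequence of near $f$ consequently lies in $\M_{cu_\infty}$. Since $h-\Phi$ is bounded and continuous, \eqref{eq:dual} again gives \eqref{eq:bias2}.

\emph{Step 3: fluctuations.} Letters with $f(a)=0$ do not fluctuate. For the others put
\[
\xi_a=\log\frac1{f(a)}-q_0-1,\qquad
D_a=N_a\log\frac{N_a}{\lambda_a}-N_a+\lambda_a,\qquad
R_a=g(N_a)-N_a\log N_a .
\]
Then
\begin{equation}\label{eq:fluct}
\bar n(\tilde H-E\tilde H)=\sum_a(N_a-\lambda_a)\xi_a-\sum_a(D_a-ED_a)-\sum_a(R_a-ER_a).
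\end{equation}
The $D_a$ are independent and nonnegative, and Chernoff's bound gives $P(D_a\ge x)\le2e^{-x}$. By Lemma~\ref{le:weights}, $R_a=O(e^{(1-\rho)S/2})$. By the inequalities of Bernstein and Hoeffding, the last two sums are
\[
O\big(\ell+\sqrt{m\ell}\,e^{(1-\rho)S/2}\big)
\]
with probability $1-O(e^{-2\ell})$. By \eqref{eq:small}, this is $o(n\epsilon)$.

Let $T$ be the first sum in \eqref{eq:fluct}. For a letter $X$ with law $f$, write $Z=\log(1/f(X))\ge0$ and $\xi=\xi_X$. Since $P(Z>\log m+y)\le e^{-y}$ for $y\ge0$,
\[
EZ^2\le H(f)\log m+E\big[Z(Z-\log m)^+\big]\le H(f)\log m+\log m+2 .
\]
Thus $E\xi^2=O(\log^2m)$ for all $f$. For near $f$, $E\xi^2\le(1+o(1))V$ with $V=\theta(1-\theta)\log^2m$. If $|z|\log m\to0$, the same tail bound yields
\begin{equation}\label{eq:mgf}
\log Ee^{zT}=\bar n\,E(e^{z\xi}-1-z\xi)\le\frac{\bar nz^2}{2}E\big(\xi^2e^{|z\xi|}\big)
=\frac{\bar nz^2}{2}\big(E\xi^2+o(\log^2m)\big).
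\end{equation}
Taking $z=\pm(1+\rho)\sqrt{2\ell/(\bar nV)}$ gives, for near $f$,
\[
P\Big(|T|>(1+\rho)\sqrt{2\bar nV\ell}\Big)=o(e^{-\ell}).
\]
By our choice of $\bar n$, this threshold is at most $\bar n\epsilon_N(c)$. For arbitrary $f$, \eqref{eq:mgf} gives $T/\bar n=O(\log m\sqrt{\ell/n})=O(1)$ with probability $1-o(e^{-\ell})$. Finally, $\operatorname{Var}(T/\bar n)=O(\log^2m/n)=o(\epsilon^2)$ because $\ell\to\infty$.

\emph{Step 4: upper bound.} Fix $c>1$. Steps 2 and 3 give a constant $C$, independent of $\rho$, such that uniformly over near $f$,
\begin{align*}
|\tilde H-H(f)|&\le\tfrac12\epsilon_A(c)+\epsilon_N(c)+C\rho\epsilon&&\text{with probability }1-o(e^{-\ell}),\\
|\tilde H-H(f)|&\le\tfrac12\epsilon_A(c)+C\rho\epsilon&&\text{with probability }1-o(1).
\end{align*}
Let the sensor fire when $\tilde H>q_0+\frac12\epsilon_A(c)+\epsilon_N(c)+C\rho\epsilon$. For small $\rho$, \eqref{eq:strict} gives $\epsilon_A(c)+\epsilon_N(c)+2C\rho\epsilon<\epsilon$. The conditions of Lemma~\ref{le:upper} therefore hold for near $f$. They also hold for all other $f$, because the error is $O(1)$ with probability $1-o(e^{-\ell})$ while $|H(f)-q_0|>\sqrt{\log m}$. Letting $\rho\to0$ and $c\downarrow1$ gives $W^*\le(1+o(1))n$.

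\emph{Step 5: priors on the light letters.} Suppose that $S\to\infty$. Choose a finite $v<cu_\infty$ with $B(v)\ge B(cu_\infty)-\rho$, and a pair attaining $B(v)$. Appendix~\ref{ap:light} and \eqref{eq:gap} turn it into a light-tailed $\sigma$-aliased pair in $\M_v$, with $1-\rho\le\sigma<1$ and
\[
\int x\log x\,d(\mu_0-\mu_1)\ge B(cu_\infty)-2\rho .
\]
Take $t$ and $\nu_i$ from Lemma~\ref{le:alias}. Draw $x_a$ from $\nu_i$ for $a\le m'=\lfloor(1-\rho)m\rfloor$. Give the next $m''=m-1-m'$ letters a common value $y$, defined by
\[
m'\int x\,d\nu_0+m''y=cum .
\]
Since $v<cu_\infty$, we have $y>0$ and $y\asymp u$. Let $\tilde f$ be the p.m.f.\ on these $m-1$ letters that is proportional to $x$. Its entropy is
\[
H(\tilde f)=\log\sum_ax_a-\frac{\sum_ax_a\log x_a}{\sum_ax_a}.
\]
The random summands in both sums have variance $O(1)$ and size $O(S^7)$, and $S^7\ell=o(\sqrt{m\ell})$. By Bernstein's inequality, both sums are within $O(\sqrt{m\ell})$ of their means with probability $1-O(e^{-2\ell})$. The mean of $\sum_ax_a$ is within $me^{-S}\le\ell$ of $cum$. Define
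\[
\bar H_i=\log(cum)-\frac{m'\int x\log x\,d\nu_i+m''y\log y}{cum}.
\]
On the event just described, $\sum_ax_a\sim cum$ and
\[
H(\tilde f)-\bar H_i=O\Big(\sqrt{\frac\ell m}\,\frac{\log(2+u)}{u}\Big)=O\big(\sqrt{\ell/n}\big)=o(\epsilon).
\]
Because $m''y/(cum)=1-O(1/u)$ and $y\asymp u$, we have $\bar H_i=\log m+O(1)$. Moreover $\bar H_1-\bar H_0=O(\epsilon)$, and
\begin{equation}\label{eq:sep}
\theta(\bar H_1-\bar H_0)=\frac{\theta m'}{cum}\int x\log x\,d(\nu_0-\nu_1)\ge\epsilon_A(c)-O(\rho\epsilon).
\end{equation}
Since $t\,cum=\sigma^2c\theta n/(1+\rho)$, the Poisson string has length at least $(1-3\rho-o(1))c\theta n$ with probability $1-O(e^{-2\ell})$.

If $S$ is bounded, then $m=O(\ell)$ and $\epsilon_A(c)=O(\ell/n)=o(\epsilon)$. In this case let $\tilde f$ be uniform on $m-1$ letters, put $\bar H_0=\bar H_1=\log(m-1)$, and use an i.i.d.\ string of length $\lceil cn\rceil$. Then \eqref{eq:sep} still holds, and the string has the same law for both $i$.

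\emph{Step 6: lower bound.} Fix $c<1$. Under prior $i$, let $f=\theta_i\tilde f+(1-\theta_i)\delta_m$. With $H_b$ the binary entropy, put $\Psi_i(p)=H_b(p)+p\bar H_i$. Then $H(f)=\Psi_i(\theta_i)+o(\epsilon)$ with probability $1-O(e^{-2\ell})$.

Choose $\theta_0$ so that $\Psi_0(\theta_0)=q_0-\rho\epsilon$. This is possible for large $m$, and $\theta_0\to\theta$. Put $\theta_1=\theta_0+\epsilon_N(c)/\log m$. By \eqref{eq:sep},
\[
\Psi_1(\theta_1)-\Psi_0(\theta_0)
=\theta_1(\bar H_1-\bar H_0)+(\theta_1-\theta_0)(\log m+O(1))
\ge\epsilon_A(c)+\epsilon_N(c)-O(\rho\epsilon).
\]
For small $\rho$, \eqref{eq:strict} makes this at least $(1+2\rho)\epsilon$. Thus $f\in\F_i$ with probability $1-O(e^{-2\ell})$.

Let $n'=\lfloor(1-4\rho)cn\rfloor$. Let $Y$ consist of the string from Step 5 and $n'$ independent coins with success probability $\theta_i$. The map $\Gamma$ outputs the next unused letter of the string at each success, and the letter $m$ at each failure. There are $(\theta+o(1))n'$ successes with probability $1-O(e^{-2\ell})$, so the string is long enough. This verifies condition (a) of Lemma~\ref{le:lower}.

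When $i=1$, the log-likelihood ratio of the coins has variance $O(\ell)$ and mean
\[
(1+o(1))\,\frac{n'(\theta_1-\theta_0)^2}{2\theta(1-\theta)}=(1-4\rho+o(1))\,\ell .
\]
It is therefore at most $(1-2\rho)\ell$ with probability $1-o(1)$. By \eqref{eq:string}, the string adds at most $\rho\ell$ with probability $1-o(1)$. This verifies condition (b). Hence $W^*\ge(1-o(1))n'$. Let $\rho\to0$ and $c\uparrow1$.

For a decrease of entropy, reflect the threshold of Step 4 about $q_0$; the error bounds there are two-sided. In the lower bound, exchange $\mu_0$ and $\mu_1$, and take $\Psi_0(\theta_0)=q_0+\rho\epsilon$ and $\theta_1=\theta_0-\epsilon_N(c)/\log m$. \qed

\subsection{Proof of Corollary~\ref{co:estimation}}
There is no $\gamma$ here, so we may choose $\ell$. Let $\ell\to\infty$ so slowly that $\ell\le\log m$ and $\log m\sqrt{\ell/n}=o(m/(n\log m))$. This is possible because $n=o(m^2/\log^4m)$. Then $S=\log(2+m/\ell)\sim\log m$. Set $\theta=1$, $u=4nS/m$ and $\epsilon=B(u)/u$. Relations \eqref{eq:scales} and \eqref{eq:small} hold, and we again pass to a subsequence with $u\to u_\infty$. By concavity and monotonicity of $B$, the ratio $\epsilon_A(c)/\epsilon$ lies between $1$ and $1/c$. For the same reason, it suffices to prove $e^*\sim\epsilon/2$.

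For the upper bound, use Step 2 with $q_0=0$ and $c=(1-\rho)^3$. Then $\bar n=(1-\rho)n$, so $n$ samples suffice to form $\tilde H$ with probability $1-o(1)$. Every $\nu_f$ now has mean $cu$, so \eqref{eq:bias2} holds for all $f$. In \eqref{eq:fluct}, the last two sums are $o(n\epsilon)$ with probability $1-o(1)$, and the first has variance $O(n\log^2m)=o(n^2\epsilon^2)$. Hence $e^*\le\epsilon/2+O(\rho\epsilon)$.

For the lower bound, use the priors on $\tilde f$ from Step 5 with $c=1/(1-4\rho)$. The Poisson string contains at least $n$ letters with probability $1-o(1)$. By \eqref{eq:string}, the divergence between its two laws is at most $\ell e^{-\rho S/2}\to0$. By \eqref{eq:sep}, the entropies concentrate within $o(\epsilon)$ of two values that are at least $\epsilon-O(\rho\epsilon)$ apart. An estimator with error at most $\epsilon/2-C\rho\epsilon$ with probability $2/3$, for a sufficiently large $C$, would identify the prior with probability $2/3-o(1)$. This contradicts Pinsker's inequality. Let $\rho\to0$. \qed

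\end{document}
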